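\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dist}{\mathrm{Dist}}

\begin{document}

\title{Infinitesimal Gradient Boosting Converges for Regression\\ but Can Fail for Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinitesimal gradient boosting is the differential equation that tree boosting follows as its learning rate vanishes. Dombry and Duchamps conjectured that its population version converges strongly for the squared loss, and that it minimizes the risk for general losses. We settle this conjecture for each of the three losses that they consider. For the squared loss we prove it, for every tree depth and every covariate distribution, with a bound that characterizes the polynomial rates of convergence slower than $1/t$. For the two classification losses we disprove it, already for stumps. With the cross-entropy, the solution can explode in finite time, which answers a further question of theirs. With the exponential loss, the solution exists forever but its risk can stay bounded away from the infimum. We also show that the risk is minimized whenever the leaf values use a curvature that is bounded above and below. Our starting point is the analysis of random-then-greedy selection by Lu and Mazumder, in which expected progress is expressed by a norm of the gradient and distances are measured in the dual norm.
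\end{abstract}

\section{Introduction}

Gradient boosting~\cite{friedman} builds a predictor by adding many shallow trees, each scaled by a small learning rate. In common implementations such as XGBoost~\cite{xgboost}, a tree is grown one split at a time and its leaf values are set by a Newton step. Much of the classical convergence theory instead assumes that the best weak-learner can be found, and controls the step by a line search or a prescribed schedule.

Dombry and Duchamps~\cite{DDa,DDb} introduced a model that keeps both the top-down trees and the Newton leaves. They proved that, as the learning rate vanishes and the sample grows, boosting follows a deterministic flow in function space. They left open whether this flow reaches the minimal risk, and this paper answers that question. We first recall the flow and then state their conjecture.

\subsection{Infinitesimal Gradient Boosting}

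Let $(X,Y)$ be a random pair, where $X\in[0,1]^p$ has law $\mu$, and let $L(y,z)$ be a loss. Let $\BB$ be the space of bounded measurable functions on $[0,1]^p$ with the supremum norm. For $F\in\BB$ and $i=1,2$, put
\[
R(F)=\EE L(Y,F(X)),\qquad \ell_i(x,z)=\EE[\partial_z^iL(Y,z)\mid X=x].
\]
The gradient at $F$ is $g(x)=\ell_1(x,F(x))$, and the curvature is $h(x)=\ell_2(x,F(x))$. We work under the standing assumptions of~\cite{DDb}, of which we use the following.

\begin{ass}\label{ass}
The loss is twice continuously differentiable in $z$, with $\partial_z^2L>0$. The variable $L(Y,z)$ and its two derivatives are integrable, and $z\mapsto\EE L(Y,z)$ has a minimizer. For $z$ in any compact set, and uniformly in $x$, the functions $\ell_1,\ell_2$ are bounded and Lipschitz in $z$, and $\ell_2$ is bounded away from zero.
\end{ass}

The three losses considered in~\cite{DDb} are the squared loss $\frac12(y-z)^2$ and, for labels $y=\pm1$, the cross-entropy $\log(1+e^{-yz})$ and the exponential loss $e^{-yz}$. The last two satisfy all the assumptions of~\cite{DDb} as soon as both labels have positive probability.

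Fix a depth $d\ge1$, a number of proposals $K\ge1$ and a parameter $\beta\in[0,\infty)$. A \emph{softmax gradient tree} at $F$ is grown from the root $[0,1]^p$ to depth $d$, by splitting each node $A$ as follows.
\begin{enumerate}
\item Draw $K$ independent proposals. Each consists of a uniform coordinate $j$ and a threshold $u$ uniform on the $j$-th side of $A$. It defines $A_0=A\cap\{x_j\le u\}$ and $A_1=A\setminus A_0$.
\item Give each proposal the score $\Delta=\mu[g\one_{A_0}]^2/\mu(A_0)+\mu[g\one_{A_1}]^2/\mu(A_1)$.
\item Select one proposal, with probability proportional to $e^{\beta\Delta}$.
\end{enumerate}
Here $\mu[\cdot]$ is the integral against $\mu$, and $0/0=0$. Let $\xi$ be the resulting list of splits and $Q_F$ its law. The tree is
\begin{equation}\label{eq:leaf}
T_\xi(F)=\sum_{A\text{ leaf of }\xi}v(A)\one_A,\qquad v(A)=-\frac{\mu[g\one_A]}{\mu[h\one_A]}.
\end{equation}
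\emph{Population infinitesimal gradient boosting} is the solution of
\begin{equation}\label{eq:flow}
F_t'=\EE_{\xi\sim Q_{F_t}}\big[T_\xi(F_t)\big],\qquad F_0\equiv\arg\min_z\EE L(Y,z).
\end{equation}
By Assumption~\ref{ass}, the scores and leaf values are Lipschitz in $F$ on bounded subsets of $\BB$, uniformly in $\xi$. So the solution exists and is unique on a maximal interval $[0,t_{\max})$, and it is unbounded in $\BB$ if $t_{\max}<\infty$.

\subsection{The Conjecture of Dombry and Duchamps}

Let $L^2_d$ be the closed span in $L^2(\mu)$ of the functions of at most $d$ coordinates, and let $P_d$ be the orthogonal projection onto it. Let $\mS$ be the space of mixtures of depth-$d$ trees with bounded leaf values (see Section~\ref{sec:coef}), and put $R^*=\inf_{\mS}R$.

\medskip\noindent{\bf Conjecture}~\cite[Section 2]{DDb}.
\begin{itemize}
\item[(i)] For the squared loss and $\beta>0$, we have $F_t\to P_dF^*$ in $L^2(\mu)$, where $F^*(x)=\EE[Y\mid X=x]$.
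\item[(ii)] For a general loss and $\beta\ge0$, we have $R(F_t)\to R^*$ as $t\to\infty$.
\end{itemize}
The same paper proves $t_{\max}=\infty$ for the squared and exponential losses, and leaves this open for the cross-entropy.

\begin{rem}
In~\cite{DDb} the infimum is taken over a space of bounded functions denoted $\mathbb{W}^\infty\cap L^2_d$, which contains the trajectory. Our results hold for either choice. In the positive results $R$ is continuous on $L^2_d$, in which $\mS$ is dense. In the counterexamples $d=1$, and the competitors are finite sums of continuous piecewise linear functions of one coordinate, which lie in both spaces.
\end{rem}

\subsection{Related Literature}

{\bf Infinitesimal Boosting:} The flow was constructed in~\cite{DDa} for a finite sample, where it does not explode. The closest result to ours is in~\cite{DDb}: for the squared loss, $F_t\to P_dF^*$ weakly for every $\beta$, and strongly in the linear case $\beta=0$. Dagdoug, Dombry and Duchamps~\cite{DDD} study the reproducing kernel Hilbert space of a random partition, and interpret boosting as a gradient flow in the resulting geometry. Our distance is the norm of such a space. Fluctuations around the population flow are studied in~\cite{DDc}.

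\noindent{\bf Greedy Approximation and Boosting:} Jones~\cite{jones} proved strong convergence of projection pursuit by comparing the current correlation with the sum of past coefficients. DeVore and Temlyakov~\cite{DT} made this comparison quantitative, and the proof of Theorem~\ref{thm:curv} is a continuous-time form of their argument. Population convergence of boosting with greedily optimized weak-learners is proved in~\cite{breiman,ZY}. Zozoulenko et al.~\cite{ZFCG} obtain global rates for Newton boosting by regularizing it, motivated by the divergence of Newton steps of finite size. Our counterexamples have infinitesimal steps and a monotonically decreasing risk.

\noindent{\bf Random-then-Greedy Selection:} Lu and Mazumder~\cite{LM} analyze boosting when the best of a random subset of weak-learners is selected. They treat it as coordinate descent on the coefficients, bound its expected progress by a squared norm of the gradient, and measure distance in the dual norm modulo redundant coefficients. Their guarantees concern a finite sample and a finite dictionary. The splitting rule above, like that of Extra-Trees~\cite{extra}, is random-then-greedy at every node, and we carry their approach over to it.

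\subsection{Contributions}

~~ 1. We prove part (i) of the conjecture, with an oracle inequality (Theorem~\ref{thm:square}).

~~ 2. We prove part (ii) when the curvature used in the leaves is bounded above and below. This includes the cross-entropy with any positive damping (Theorem~\ref{thm:curv}).

~~ 3. We show that with the cross-entropy the flow can explode in finite time, with its risk bounded away from $R^*$ (Theorem~\ref{thm:explode}).

~~ 4. We show that part (ii) is false for the exponential loss, although $t_{\max}=\infty$ (Theorem~\ref{thm:exp}). Both counterexamples exist for all $K$ and $\beta$.

\medskip\noindent{\bf Notation:} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. The law of $\xi$ when $\beta=0$ does not depend on $F$; we call it $Q_0$ and write $\EE_0$ for its expectation. The orthogonal projection onto functions constant on the leaves of $\xi$ is $\Pi_\xi$. A subscript $t$ refers to $F_t$, as in $g_t$, $h_t$ and $Q_t$.

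\section{Infinitesimal Boosting in the Coefficient Space}\label{sec:coef}

Let $\HH$ be the Hilbert space of measurable families $\theta=(\theta_\xi)$, where $\theta_\xi$ is a function constant on the leaves of $\xi$, with $\|\theta\|_\HH^2=\EE_0\|\theta_\xi\|^2<\infty$. Define $B:\HH\to L^2_d$ by
\[
B\theta=\EE_0[\theta_\xi],\qquad\text{so that}\qquad \langle g,B\theta\rangle=\langle B^*g,\theta\rangle_\HH\ \text{ with }\ B^*g=(\Pi_\xi g)_\xi .
\]
The space $\mS$ consists of the functions $B\theta$ for which the leaf values of $\theta$ are uniformly bounded. It contains the constants. For $d=1$ it also contains the \emph{ramps} $x\mapsto|I|^{-1}\int_I\one\{x_j>u\}\,du$, where $I$ is an interval.

Let $\rho_t=dQ_t/dQ_0$; Proposition~\ref{prop:density} below shows that this density exists and is bounded. Then \eqref{eq:flow} reads
\begin{equation}\label{eq:coef}
F_t=F_0+B\theta_t,\qquad \theta_t'=\big(\rho_t(\xi)\,T_\xi(F_t)\big)_\xi,\qquad\theta_0=0 .
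\end{equation}
In particular $F_t\in\mS$. The risk decreases at the rate
\begin{equation}\label{eq:D}
D_t:=-\frac{d}{dt}R(F_t)=-\langle g_t,F_t'\rangle=\EE_{Q_t}\sum_{A\text{ leaf}}\frac{\mu[g_t\one_A]^2}{\mu[h_t\one_A]}\ \ge0 .
\end{equation}

\section{Machinery: The Tree Norm and the Softmax Rule}

\begin{mydef}
The \emph{tree norm} of a gradient $g$, and the dual distance between predictors, are
\[
\|g\|_\mT=\big(\EE_0\|\Pi_\xi g\|^2\big)^{1/2},\qquad \Dist(F,G)=\inf\{\|\theta\|_\HH: B\theta=F-G\}.
\]
\end{mydef}
The distance is finite on $\mS$. Since $\|g\|_\mT=\|B^*g\|_\HH$, we have, as in~\cite{LM},
\begin{equation}\label{eq:CS}
\langle g,F-G\rangle\le\|g\|_\mT\,\Dist(F,G).
\end{equation}
The next proposition shows that $\EE_{Q_F}\|\Pi_\xi g\|^2$ is comparable to $\|g\|_\mT^2$. Thus one fixed norm describes the progress, although the selection law changes with $F$.

\begin{prop}\label{prop:density}
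If $g$ is the gradient at $F$, then $\left|\log (dQ_F/dQ_0)\right|\le\beta d\,\|P_dg\|^2$.
\end{prop}
\noindent{\bf Proof.} At a given node $A$, the selected split has density
\begin{equation}\label{eq:soft}
K\,\EE\Big[\frac{e^{\beta\Delta}}{e^{\beta\Delta}+e^{\beta\Delta_2}+\dots+e^{\beta\Delta_K}}\Big]
\end{equation}
with respect to one proposal. Here $\Delta$ is its score, and the expectation is over the other proposals. Indicators of nodes lie in $L^2_d$, so the scores are unchanged when $g$ is replaced by $P_dg$. By the Cauchy--Schwarz inequality they lie in $[0,\|\one_AP_dg\|^2]$. So the logarithm of \eqref{eq:soft} is at most $\beta\|\one_AP_dg\|^2$ in absolute value. The nodes of each of the $d$ levels partition $[0,1]^p$, and summing over them gives the result. \qed

\begin{prop}\label{prop:dense}
The space $\mS$ is dense in $L^2_d$.
\end{prop}
\noindent{\bf Proof.} Let $g\in L^2_d$ be orthogonal to $\mS$. Bounded families are dense in $\HH$, so $\Pi_\xi g=0$ for almost every $\xi$. Let $J$ be a set of at most $d$ coordinates. With positive probability, the leftmost branch begins by splitting once on each of them, which creates the node $\{x_J\le u\}$ with $u$ uniform on $[0,1]^J$. Hence $\mu[g\one\{x_J\le u\}]=0$ for almost every $u$. This extends to all $u\in[0,1)^J$ by right-continuity, and to $u\in[0,1]^J$ by passing to subsets of $J$. So $g$ is orthogonal to every function of $x_J$, and $g=0$. \qed

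\begin{rem}
The linear rate in~\cite{LM}, and their bound on the radius of a level set, rely on a positive Minimal Cosine Angle. Its analogue here is the infimum of $\|g\|_\mT/\|g\|$ over $L^2_d$. This is zero when $L^2_d$ is infinite-dimensional, because $\sum_n\|\phi_n\|_\mT^2\le2^d$ for every orthonormal sequence $(\phi_n)$. We must therefore control $\Dist$ along the trajectory itself.
\end{rem}

\section{Convergence Guarantees}

\subsection{Convergence Guarantees: Squared Loss}

\begin{thm}\label{thm:square}
Consider the squared loss. Put $f=P_dF^*$, $\delta=\beta d\|F_0-f\|^2$ and $C=\exp(\delta^2e^\delta/2)$. For every $G\in\mS$ and $t>0$,
\begin{equation}\label{eq:oracle}
\|F_t-f\|^2\le2\|G-f\|^2+\frac{2C\,\Dist(F_0,G)^2}{t}.
\end{equation}
In particular, $F_t\to f$ in $L^2(\mu)$.
\end{thm}

The theorem places no condition on $\mu$ and no smoothness condition on $F^*$. If $f\in\mS$, the excess risk is $O(1/t)$.

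\medskip\noindent{\bf Proof.} Put $r_t=f-F_t$ and $\varepsilon_t=\|r_t\|^2$. Then $P_dg_t=-r_t$ and $T_\xi(F_t)=\Pi_\xi r_t$. With $a_t=B^*r_t$, we have
\[
\theta_t'=\rho_ta_t,\qquad D_t=\|\sqrt{\rho_t}\,a_t\|_\HH^2,\qquad\varepsilon_t'=-2D_t .
\]
By Proposition~\ref{prop:density}, $|\log\rho_t|\le\beta d\varepsilon_t\le\delta$. Since $|\rho-1|=2\sqrt\rho\,\sinh(\frac12|\log\rho|)$, it follows that
\[
\|(\rho_t-1)a_t\|_\HH\le c\,\varepsilon_t\sqrt{D_t},\qquad c=\beta d\,e^{\delta/2}.
\]
Choose $\theta$ with $G=F_0+B\theta$, and put $b_t=\|\theta_t-\theta\|_\HH$ and $\varepsilon_G=\|G-f\|^2$. We have $2\langle\theta_t-\theta,a_t\rangle_\HH=2\langle F_t-G,r_t\rangle\le\varepsilon_G-\varepsilon_t$. Therefore
\[
(b_t^2)'\le\varepsilon_G-\varepsilon_t+2c\,b_t\varepsilon_t\sqrt{D_t}\le\varepsilon_G-\tfrac12\varepsilon_t+2c^2\varepsilon_tD_t\,b_t^2 .
\]
The function $w_t=\exp(-c^2(\varepsilon_0^2-\varepsilon_t^2)/2)$ satisfies $w_t'=-2c^2\varepsilon_tD_tw_t$ and $w_t\ge1/C$. Since $\varepsilon_s$ is nonincreasing, $(w_sb_s^2)'\le w_s(\varepsilon_G-\frac12\varepsilon_t)$ for $s\le t$. Integration gives
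\[
\big(\tfrac12\varepsilon_t-\varepsilon_G\big)\int_0^tw_s\,ds\le\|\theta\|_\HH^2 .
\]
Taking the infimum over $\theta$ proves \eqref{eq:oracle}. Convergence follows from Proposition~\ref{prop:dense}. \qed

\begin{rem}
Put $\mathcal K(t)=\inf_{G\in\mS}\{\|G-f\|^2+\Dist(F_0,G)^2/t\}$, which depends on neither $\beta$ nor $K$. For $0<\alpha<1$, we have $\varepsilon_t=O(t^{-\alpha})$ if and only if $\mathcal K(t)=O(t^{-\alpha})$. One direction is \eqref{eq:oracle}. For the other, note that $\|\theta_{2s}-\theta_s\|_\HH\le e^{\delta/2}\int_s^{2s}\sqrt{D}\le(e^\delta s\,\varepsilon_s)^{1/2}$. Summing over dyadic intervals gives $\Dist(F_0,F_t)^2=O(t^{1-\alpha})$, and we take $G=F_t$. In this range, softmax selection does not change the exponent.
\end{rem}

\subsection{Convergence Guarantees: Bounded Curvature}

For $\lambda\ge0$, the \emph{damped flow} is obtained by replacing $h$ with $h+\lambda$ in \eqref{eq:leaf}, and hence in \eqref{eq:D}. The original flow has $\lambda=0$.

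\begin{thm}\label{thm:curv}
Suppose that $0<m\le\ell_2+\lambda\le M$ everywhere and that $R\ge\underline R$ on $\BB$. Put $\kappa=\exp(2\beta dM(R(F_0)-\underline R))$ and $\gamma=\kappa\sqrt{M/m}$. Then the damped flow has $t_{\max}=\infty$, and every $G\in\mS$ with $e_0=R(F_0)-R(G)>0$ satisfies
\[
R(F_t)-R(G)\le e_0\Big(1+\frac{(2\gamma+1)\,e_0\,t}{\kappa M\,\Dist(F_0,G)^2}\Big)^{-1/(2\gamma+1)} .
\]
In particular, $R(F_t)\to R^*$.
\end{thm}

With $\lambda=0$, this proves part (ii) for smooth, strongly convex losses. With any $\lambda>0$, it applies to the cross-entropy.

\medskip\noindent{\bf Proof.} The leaf values are at most $(\sup_x|\ell_1(x,0)|+M\|F\|_\infty)/m$ in absolute value, so there is no explosion. From $\underline R\le R(F_t-g_t/M)\le R(F_t)-\|g_t\|^2/(2M)$ and Proposition~\ref{prop:density}, we get $\kappa^{-1}\le\rho_t\le\kappa$. Comparing denominators in \eqref{eq:leaf} and \eqref{eq:D} then gives
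\[
\|g_t\|_\mT^2\le\kappa MD_t,\qquad\|\theta_t'\|_\HH^2\le\kappa D_t/m .
\]
Put $e_t=R(F_t)-R(G)$ and $b_t=\Dist(F_0,G)+\int_0^t\sqrt{\kappa D_s/m}\,ds$, so that $\Dist(F_t,G)\le b_t$. By convexity and \eqref{eq:CS}, $e_t\le b_t\sqrt{\kappa MD_t}$. As long as $e_t>0$,
\[
\frac{b_t'}{b_t}\le\frac{\sqrt{\kappa D_t/m}\,\sqrt{\kappa MD_t}}{e_t}=-\gamma\frac{e_t'}{e_t},\qquad\text{hence}\qquad b_t\le b_0(e_0/e_t)^\gamma .
\]
Thus $e_t'=-D_t\le-e_t^{2\gamma+2}/(\kappa Mb_0^2e_0^{2\gamma})$, and integration gives the bound. Once $e_t\le0$, the bound is trivial. \qed

\begin{rem}
The proof uses only bounds on $g_t$ and $h_t$ along the trajectory. By Assumption~\ref{ass}, part (ii) therefore holds for any loss whenever $\sup_t\|F_t\|_\infty<\infty$.
\end{rem}

\section{Counterexamples for Classification}

In this section $d=1$ and there is no damping. Each $F_t$ is then a sum of bounded functions of one coordinate.

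\subsection{Cross-Entropy: Explosion in Finite Time}

\begin{thm}\label{thm:explode}
Consider the cross-entropy with $p=3$. For every $K$ there is a distribution such that, for every $\beta$, we have $t_{\max}<\infty$ and $\inf_{t<t_{\max}}R(F_t)>R^*$.
\end{thm}

We construct points whose margins obey a conservation law under every bounded additive function. The Newton leaves stop the margins from becoming very negative. The conservation law then stops them from becoming very positive, and this forces the risk to fall at a rate bounded away from zero.

\medskip\noindent{\bf Construction:} Let $s\in(0,1)$ solve $s+s^5=1$. Put $u_k=1-2^{-k}$ for $k\ge0$, and $J_k=\{k,k+1,k+5\}$ for $k\ge1$. Since $0,1,5$ are distinct modulo $3$, the sets $J_k$ with $k$ in one residue class are disjoint. For $l\ge0$, define $x^l\in[0,1]^3$ by
\[
x^l_j=u_k\ \text{ if $l\in J_k$ and $k\equiv j\pmod 3$},\qquad x^l_j=0\ \text{ if there is no such $k$}.
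\]
Then $x^0=0$ and the largest coordinate of $x^l$ is $u_l$, so the points are distinct. Put
\[
b_l=7Kl^2,\qquad Z_l=s^{-l}\Big(2+\sum_{k\ge1}s^kb_k\Big),\qquad m_1=\frac18,\qquad m_{l+1}=\frac{m_le^{-Z_l}}{16}.
\]
For $l\ge1$, give $x^l$ the mass $m_l$ and the label $y_l=(-1)^l$. These masses sum to at most $1/4$. Put the remaining mass at $x^0$, divided between the labels so that $\mathbb P(Y=1)=1/2$. Then each label has mass at least $1/4$ at $x^0$, and $F_0=0$.

Write $z_l=y_lF_t(x^l)$ for the margins, and $\chi(z)=(1+e^z)^{-1}(1+e^{-z})^{-1}$ for the second derivative of the loss. Note that $\frac14e^{-|z|}\le\chi(z)\le e^{-|z|}$. The \emph{leader} of a leaf is the least $l$ such that the leaf contains $x^l$.

\begin{prop}\label{prop:leader}
Let $t<t_{\max}$, and suppose that $z_k\ge-b_k$ for all $k\ge1$ at time $t$. Then:
\begin{enumerate}
\item A leaf with leader $0$ has $|v(A)|\le32$.
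\item For every $l\ge1$, $|z_l|\le Z_l$.
\item A leaf with leader $l\ge1$ has $|\mu[g_t\one_A]|\ge\frac12m_l\chi(z_l)$ and $\frac13\le y_lv(A)/(1+e^{-z_l})\le\frac32$.
\item For every $l\ge1$, the selected stump has a leaf with leader $l$ with probability at least $e^{-2Kl}$.
\end{enumerate}
\end{prop}
\noindent{\bf Proof.} 1. The loss at $x^0$ is at least $-\frac14\log\chi(F_t(x^0))$, and $R(F_t)\le\log2$. So $\chi(F_t(x^0))\ge1/16$ and $|F_t(x^0)|\le\log16$. In \eqref{eq:leaf}, the numerator is at most $1$ in absolute value and the denominator is at least $1/32$.

2. For each $k$ we have $\sum_{l\in J_k}(-s)^l=(-s)^k(1-s-s^5)=0$. Grouping terms by the sets $J_k$ shows that $\sum_{l\ge1}(-s)^l(\phi(x^l_j)-\phi(0))=0$ for every bounded $\phi$ and every $j$. Summing over the three components of $F_t$, we obtain
\[
\sum_{l\ge1}s^lz_l=-\frac{s}{1+s}F_t(x^0)\le2 .
\]
Hence $z_l\le Z_l$. Also $z_l\ge-b_l\ge-Z_l$.

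3. By part 2, $\sum_{k>l}m_k\le2m_{l+1}\le\frac12m_l\chi(z_l)$. We also have $\chi(z_l)\le(1+e^{z_l})^{-1}$, and $|g_t|,h_t\le1$. So $-y_l\mu[g_t\one_A]$ is between $\frac12$ and $\frac32$ times $m_l/(1+e^{z_l})$, and $\mu[h_t\one_A]$ is between $1$ and $\frac32$ times $m_l\chi(z_l)$.

4. If $j\equiv l\pmod3$ and $u\in[u_{l-1},u_l)$, the leaf $\{x_j>u\}$ contains exactly the points indexed by $J_l\cup J_{l+3}\cup\cdots$, so its leader is $l$. All $K$ proposals are of this kind with probability $(2^{-l}/3)^K\ge e^{-2Kl}$. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:explode}:} We claim that $z_l>-b_l$ for all $l\ge1$ and all $t<t_{\max}$. On a compact time interval $F_t$ is bounded, so only finitely many of these inequalities can fail. If the claim is false, there is therefore a first time at which some $z_l$ equals $-b_l$. At that time $z_l'\le0$, and Proposition~\ref{prop:leader} applies.

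Every leaf containing $x^l$ has leader at most $l$. If the leader is $l$, then $y_lv(A)\ge e^{b_l}/3$. Otherwise $|v(A)|\le32e^{b_{l-1}}$. Since $b_l-b_{l-1}\ge7Kl$ and $e^5>96$,
\[
z_l'\ge\tfrac13e^{b_l-2Kl}-32e^{b_{l-1}}>0 .
\]
This contradiction proves the claim, so Proposition~\ref{prop:leader} holds at all times. Using only the leaves with leader $1$ in \eqref{eq:D} gives $D_t\ge e^{-2K}m_1e^{-Z_1}/24$. Since $0\le R(F_t)\le\log2$, it follows that $t_{\max}<\infty$.

Let $R_B$ be the least possible contribution of $x^0$ to the risk, attained at the value $c_0$. We have $R(F_t)\ge R_B+m_1\log(1+e^{-Z_1})$, so it remains to show that $R^*\le R_B$. Let $\psi_l$ be the ramp on $[u_{l-1},u_l)$ in the coordinate $j\equiv l$. Then $\psi_l(x^l)=1$, and $\psi_l(x^k)=0$ for $k<l$. Given $n$ and $a\ge|c_0|$, we can thus choose $c_1,\dots,c_n$ successively so that $G=c_0+\sum_{l\le n}c_l\psi_l$ has margin $a$ at $x^1,\dots,x^n$. Since $|c_l|\le a+\sum_{k<l}|c_k|$, we have $\|G\|_\infty\le2^{n+1}a$. Therefore
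\[
R(G)\le R_B+\log(1+e^{-a})+16^{-n}(1+2^{n+1}a).
\]
Let $n\to\infty$ and then $a\to\infty$. \qed

\subsection{Exponential Loss: Convergence to a Suboptimal Risk}

For the exponential loss $|g|\le h$. So the leaf values lie in $[-1,1]$, and $t_{\max}=\infty$.

\begin{thm}\label{thm:exp}
Consider the exponential loss with $p=8$. For every $K$ and $\beta$ there is a distribution such that $\lim_{t\to\infty}R(F_t)>R^*$.
\end{thm}

The proof of Theorem~\ref{thm:curv} uses the fact that a large move of the coefficients must be paid for in time or in risk. With Newton leaves, a coefficient can move cheaply while its leaf carries little loss. If that loss later increases, the move becomes very slow to undo. We use a sequence of such moves to pass a reserve of margin down an infinite chain of points, so that it never reaches the point that needs it. Proposition~\ref{prop:circuit} reduces the flow to a coordinate descent system, and Propositions~\ref{prop:brake} and~\ref{prop:tug} analyze one move.

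\medskip\noindent{\bf Symmetric Distributions:} Write a point of $[0,1]^8$ as a pair $(x,\tilde x)$ of points of $[0,1]^4$, and call the four coordinates \emph{tracks} $c=0,1,2,3$. An \emph{element} $(m,a,b)$, with $a,b\in[0,1]^4$, places mass $m/2$ at $(a,b)$ with label $+1$, and mass $m/2$ at $(b,a)$ with label $-1$. A \emph{gap} is an interval $I=[u,\bar u)\subset(0,1)$ on a track, and its \emph{rate} is $q_I=|I|/8$.

We consider countably many elements of total mass $1$, and countably many disjoint gaps, with the following properties.
\begin{itemize}
\item For each element and track, the half-open interval between $a_c$ and $b_c$ is a finite, possibly empty, union of gaps. We say that the element \emph{spans} these gaps. Every gap is spanned by some element, and no $a_c$ or $b_c$ is interior to a gap of track $c$.
\item Two \emph{anchor} elements, with $a=b=(1,1,1,1)$ and $a=b=(1,1,1,0)$, each have mass at least $1/4$.
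\end{itemize}
The distribution is invariant under $(x,\tilde x,y)\mapsto(\tilde x,x,-y)$. So $F_0=0$ and, by uniqueness, $F_t(x,\tilde x)=\sum_c(f_c(x_c)-f_c(\tilde x_c))$ for some functions $f_c$ depending on $t$. The \emph{variable} of the gap $I$ is $\theta_I=f_c(\bar u)-f_c(u)$, and it starts at $0$. The margin $z=F_t(a,b)$ of an element is the sum of the variables it spans, each with the sign of $a_c-b_c$. Its \emph{weight} is $w=me^{-z}$. The risk is the sum of the weights, and it is at most $1$.

\begin{prop}\label{prop:circuit}
Put $\kappa=4^Ke^{8\beta}$. For a gap $I=[u,\bar u)$ on track $c\le2$, let $H_I$ be the total weight of the elements with $\min(a_c,b_c)\le u$. On track $3$, let $H_I=1$. Then
\begin{equation}\label{eq:circuit}
\theta_I'=-\omega_I(t)\,\frac{q_I}{H_I}\,\frac{\partial R}{\partial\theta_I}\qquad\text{with }\kappa^{-1}\le\omega_I(t)\le\kappa .
\end{equation}
Moreover, $|\theta_I'|\le\kappa q_I$ and $(\theta_I')^2\le\kappa q_ID_t/H_I$.
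\end{prop}
\noindent{\bf Proof.} Only splits on $x_c$ with a threshold in $I$ change $\theta_I$. Let $Q_I$ be the probability of selecting one. Put $H^-=\sum w\,(\one\{a_c\le u\}+\one\{b_c\le u\})$, summed over all elements, and $H^+=2R-H^-$. By \eqref{eq:leaf}, the lower leaf has the value $(\partial R/\partial\theta_I)/H^-$ and the upper leaf has the value $-(\partial R/\partial\theta_I)/H^+$. Hence
\[
\theta_I'=-Q_I\Big(\frac1{H^-}+\frac1{H^+}\Big)\frac{\partial R}{\partial\theta_I}.
\]
The anchors give $H^+\in[\frac12,2]$ on every track, and $H^-\in[\frac12,2]$ on track $3$. On the other tracks, $H_I\le H^-\le2H_I$ and $H_I\le1$. So the factor in parentheses lies between $1/(2H_I)$ and $4/H_I$.

Clearly $Q_I\le Kq_I$. A proposal falls on one of the two copies of track $3$ with probability $1/4$. Both of its leaves then have mass at least $1/4$, so its score is at most $8$. By \eqref{eq:soft}, $Q_I\ge4^{1-K}e^{-8\beta}q_I$. This proves \eqref{eq:circuit}.

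The bound on $|\theta_I'|$ follows from $|\partial R/\partial\theta_I|\le H_I$. Finally, the splits in $I$ and their mirror images contribute $-\theta_I'\,\partial R/\partial\theta_I=H_I(\theta_I')^2/(\omega_Iq_I)$ to \eqref{eq:D}. \qed

\medskip\noindent{\bf Construction:} Let $\sigma\in(0,1)$ solve $\sigma+\sigma^2=1$. For $l\ge0$, put
\[
\Lambda_l=l+3+\frac{\sigma^{-l}}{(l+1)^2},\qquad e_l=\frac{\Lambda_l}{20},\qquad c_*=\exp\Big(-1-\sum_{k\ge0}\sigma^k\Lambda_k\Big)>0 .
\]
Fix a positive integer $n$ with $e^{-n}\le c_*/4$. Define $N_{-2}=N_{-1}=0$ and
\[
N_l=N_{l-1}+N_{l-2}+n,\qquad M_l=(l!)^{-3},\qquad q_l=(l!)^{-4},\qquad\tau_l=\frac{3\kappa N_l}{q_l},\qquad T_l=l\,\tau_l .
\]
Then $N_l\asymp\sigma^{-l}$ and $e_l\asymp N_l/l^2$. Implied constants depend only on $n$ and $\kappa$. We take $l_0$ so large that all the asymptotic comparisons below hold for $l\ge l_0$.

For each $l\ge0$ there is a gap $I_l$ on track $l\bmod3$, with variable $\theta_l$. On each of these tracks, gaps with larger $l$ lie further to the left. The rate of $I_l$ is $q_l$ if $l\ge l_0$, and $1/(\kappa T_{l_0+1})$ if $l<l_0$. For each $l\ge l_0$, track $3$ carries
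\begin{itemize}
\item $N_l$ adjacent gaps with variables $\alpha_{l,i}$, each of rate $1/l!$;
\item $l^2$ adjacent gaps with variables $\eta_{l,i}$, each of rate $l^4/(6\kappa\tau_l)$.
\end{itemize}
The total length tends to $0$ as $l_0\to\infty$, so the gaps fit.

Put $\zeta_l=N_l-\theta_l$ for $l\ge l_0$, $\zeta_l=-\theta_l$ for $0\le l<l_0$, and $\zeta_{-1}=\zeta_{-2}=0$. We choose the elements so that the risk is
\begin{equation}\label{eq:risk}
R=R_{\rm a}+\sum_{l\ge0}C_l+\sum_{l\ge l_0}\Big[V_l+2M_l\sum_{i=1}^{N_l}\cosh(1-\alpha_{l,i})+W_l+\frac{2}{l^4}\sum_{i=1}^{l^2}\cosh(1-\eta_{l,i})\Big],
\end{equation}
where $R_{\rm a}$ is the mass of the anchors and
\[
C_l=e^{-\Lambda_l-\zeta_l+\zeta_{l-1}+\zeta_{l-2}},\qquad V_l=M_l\,e^{\sum_i\alpha_{l,i}-\theta_l},\qquad W_l=l^{-4}e^{\sum_i\eta_{l,i}-l^2}.
\]
We call these the \emph{links}, the \emph{tugs} and the \emph{brakes}. Each exponential in \eqref{eq:risk}, counting two for each $\cosh$, involves on each track at most one run of adjacent gaps, with one sign. It is therefore the weight of an element, whose mass is its value when all variables vanish.

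On a track where an element spans nothing, we set $a_c=b_c=1$, with one exception: on the track of $I_l$, the brake $W_l$ has $a_c=b_c$ equal to the left end of $I_l$. So $W_l$ does not depend on $\theta_l$, but it is part of $H_l:=H_{I_l}$. For $l\ge l_0$,
\begin{equation}\label{eq:H}
W_l\le H_l\le\sum_{k\ge l}(C_k+V_k+W_k).
\end{equation}
At time $0$ we have $C_l\le e^{-\Lambda_l}$, so the links have total mass below $1/10$. The bracketed terms in \eqref{eq:risk} have total mass at most $c_*/4$ when $l_0$ is large. The two anchors share the remaining mass equally.

The first of the next two propositions shows that the brake engages between times $\tau_l$ and $T_l$. The second shows that the tug brings $\theta_l$ close to $N_l$ before this happens.

\begin{prop}\label{prop:brake}
For every $l\ge l_0$:
\begin{enumerate}
\item $W_l\ge l^{-4}e^{-l^2}$ at all times, and $W_l\le e^{-l^2/2}$ for $t\le\tau_l$;
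\item $|\theta_l(t)-\theta_l(T_l)|\le e_l$ for $T_l\le t\le T_{l+2}$;
\item $|\theta_l(t)|\le e_l$ for $t\le\tau_{l-1}$.
\end{enumerate}
\end{prop}
\noindent{\bf Proof.} 1. Put $U=\sum_i(1-\eta_{l,i})$, so that $W_l=l^{-4}e^{-U}$. By \eqref{eq:circuit},
\[
\eta_{l,i}'=\frac{\omega_i}{6\kappa\tau_l}\big(2\sinh(1-\eta_{l,i})-e^{-U}\big).
\]
The right side is negative at $\eta_{l,i}=1$, so $\eta_{l,i}\le1$ and $U\ge0$. It is then positive at $\eta_{l,i}=0$, so $\eta_{l,i}\ge0$ and $U\le l^2$. Since $2\sinh1<3$, we have $\eta_{l,i}'\le1/(2\tau_l)$. Hence $U\ge l^2/2$ for $t\le\tau_l$.

2. Whenever $U\ge\log(\kappa^2l^2)$, a threshold that exceeds $1$, we have
\[
U'\le-\frac{2U/\kappa-\kappa l^2e^{-U}}{6\kappa\tau_l}\le-\frac{U}{6\kappa^2\tau_l}.
\]
So $U\le\log(\kappa^2l^2)$ from time $6\kappa^2\tau_l\log(l^2)\le T_l$ onward. For $t\ge T_l$ this gives $H_l\ge W_l\ge\kappa^{-2}l^{-6}$. Now use Proposition~\ref{prop:circuit}, the Cauchy--Schwarz inequality and $\int_0^\infty D_t\,dt\le1$:
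\[
|\theta_l(t)-\theta_l(T_l)|^2\le\kappa^3l^6q_lT_{l+2}=O(l^{15}N_l)=o(e_l^2).
\]

3. We have $\kappa q_l\tau_{l-1}=3\kappa^2N_{l-1}/l^4=o(e_l)$. \qed

\begin{prop}\label{prop:tug}
Let $t^*>0$, and suppose that $C_k(t)\le e^{-\Lambda_k/2}$ for all $k\ge l_0$ and all $t\le\min(t^*,T_k)$. Then, for $l\ge l_0$ and $t\le\min(t^*,T_l)$,
\[
-1\le\theta_l(t)\le N_l+e_l,\qquad\text{and}\qquad\theta_l(t)\ge N_l-e_l\ \text{ if }t\ge\tau_l .
\]
\end{prop}
\noindent{\bf Proof.} All times below are at most $\min(t^*,T_l)$. By \eqref{eq:circuit},
\[
\theta_l'=\frac{\omega\,q_l}{H_l}\,(V_l+C_{l+1}+C_{l+2}-C_l),\qquad
\alpha_{l,i}'=\frac{\omega_i}{l!}\big(2M_l\sinh(1-\alpha_{l,i})-V_l\big).
\]
In particular $\alpha_{l,i}\le1$, so $S=\sum_i\alpha_{l,i}\le N_l$.

{\bf Upper bound on the tug.} Initially $V_l=M_l$. As long as $V_l<2M_l\sinh1$, every $\alpha_{l,i}$ stays nonnegative. At a first time with $V_l=2M_l\sinh1$, we would thus have $S'\le0$. We would also have $\theta_l'>0$, because $V_l>e^{-\Lambda_l/2}\ge C_l$. Then $V_l'<0$, which is impossible. Hence $V_l\le3M_l$.

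{\bf Small forces.} We have $H_l\ge l^{-4}e^{-l^2}$, while $e_l$ grows exponentially. So a term of size at most $3e^{-e_l/2}$ in the parentheses of $\theta_l'$ moves $\theta_l$ in total by at most
\[
\kappa q_lT_l\cdot l^4e^{l^2}\cdot3e^{-e_l/2}\le1 .
\]
Applied to $C_l$, this shows that $\theta_l$ never falls more than $1$ below an earlier value. When $\theta_l\ge N_l+e_l/2$, we have $V_l+C_{l+1}+C_{l+2}\le3e^{-e_l/2}$. So $\theta_l\le N_l+e_l/2+1\le N_l+e_l$.

{\bf Lower bound on the tug.} Consider the times before $\theta_l$ first reaches $N_l-e_l/2$. We claim that at these times
\[
V_l>\underline V:=\frac{M_le_l}{2\kappa^2N_l}.
\]
Here $\underline V\asymp M_l/l^2$, so $\underline V<M_l=V_l(0)$. If $V_l=\underline V$, then $S<\theta_l\le N_l-e_l/2$, and so
\[
S'\ge\frac1{l!}\Big(\frac{2M_l(N_l-S)}{\kappa}-\kappa N_l\underline V\Big)\ge\frac{q_le_l}{2\kappa}>\kappa q_l\ge\theta_l' .
\]
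Thus $V_l'>0$ whenever $V_l=\underline V$, which proves the claim.

{\bf Progress.} For $t\le\tau_l$, the hypothesis, Proposition~\ref{prop:brake} and the upper bound on the tugs give
\[
\sum_{k\ge l}(C_k+W_k)+\sum_{k>l}V_k\le\sum_{k\ge l}\big(e^{-\Lambda_k/2}+e^{-k^2/2}\big)+3\sum_{k>l}M_k=O(M_l/l^3),
\]
which is at most $\underline V/2$. So for $t\le\tau_l$, and until $\theta_l$ reaches $N_l-e_l/2$, we have $C_l\le V_l/2$ and, by \eqref{eq:H}, $H_l\le3V_l/2$. Hence $\theta_l'\ge q_l/(3\kappa)$. If $\tau_l\le t^*$, then $\theta_l$ reaches $N_l-e_l/2$ by time $\tau_l$, and afterwards it loses at most $1$. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:exp}:} We first show that $C_l(t)<e^{-\Lambda_l/2}$ for all $l\ge l_0$ and $t\le T_l$. Since $C_l(t)\le e^{-\Lambda_l+3\kappa t}$, only finitely many of these inequalities can fail in a bounded time interval. So if one fails, there is a first time $t^*$ of failure, say for the index $l$, with $t^*\le T_l$. By continuity, the hypothesis of Proposition~\ref{prop:tug} holds for this $t^*$.

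Let $k\in\{l-1,l-2\}$. At time $t^*$ we have
\[
\theta_k\ge-2e_l,\qquad\text{and}\qquad\zeta_k\le2e_l\ \text{ if }t^*\ge\tau_{l-1}.
\]
For $k\ge l_0$ this follows from Proposition~\ref{prop:tug} and part 2 of Proposition~\ref{prop:brake}, since $t^*\le T_{k+2}$. For $k<l_0$ we have $t^*\le T_{l_0+1}$, and the rate of $I_k$ gives $|\theta_k|=|\zeta_k|\le1$.

If $t^*\le\tau_{l-1}$, we use $C_l=C_l(0)e^{\theta_l-\theta_{l-1}-\theta_{l-2}}$ and $\theta_l\le e_l$. If $t^*\ge\tau_{l-1}$, we use the definition of $C_l$ and $\zeta_l\ge-e_l$. In both cases
\[
C_l(t^*)\le e^{-\Lambda_l+5e_l}<e^{-\Lambda_l/2},
\]
a contradiction. So Proposition~\ref{prop:tug} holds for every $t^*$.

Now let $l>l_0$ and $T_l\le t\le T_{l+1}$. The two propositions give $\zeta_l,\zeta_{l-1}\le2e_l$. Every weight is at most $1$, so $\zeta_k-\zeta_{k-1}-\zeta_{k-2}\ge-\Lambda_k$ for all $k$. Since $\sigma+\sigma^2=1$, the following sum telescopes:
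\[
\zeta_0-\sum_{k=1}^l\sigma^k\Lambda_k\le\sum_{k=0}^l\sigma^k(\zeta_k-\zeta_{k-1}-\zeta_{k-2})=\sigma^l\zeta_l+\sigma^{l+1}\zeta_{l-1}\le4\sigma^le_l\le1 .
\]
Hence $C_0=e^{-\Lambda_0-\zeta_0}\ge c_*$. As $T_l\to\infty$, we obtain $R(F_t)\ge R_{\rm a}+c_*$ for all large $t$.

Finally, let $G\in\mS$ be the antisymmetric finite sum of ramps with $\theta_l=-N_l$ for $l<l_0$ and all other variables equal to zero. For this function $\zeta_l=N_l$ for every $l$, so $C_l=e^{-\Lambda_l-n}$. The bracketed terms in \eqref{eq:risk} keep their initial values. Therefore $R^*\le R(G)\le R_{\rm a}+c_*/2$. \qed

\section{Discussion}

We have shown that population infinitesimal gradient boosting always converges for the squared loss, and that it can fail to minimize the risk for both standard classification losses. In the positive results, random-then-greedy splitting costs only a bounded factor between the progress and a fixed norm. The failures come from the Newton denominators, and they occur even for completely random stumps. For the cross-entropy, any positive damping removes them.

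Several questions remain open. Our counterexamples use stumps and countably many atoms with rapidly decreasing masses. We do not know whether the undamped flow can fail when $X$ has a regular density, or when $d\ge p$. We also do not know whether a cross-entropy flow that exists for all time must minimize the risk. Finally, the lower bound in Proposition~\ref{prop:density} is lost at $\beta=\infty$. That case corresponds to Extra-Trees and lies outside the conjecture; for $d\ge2$ it would need a different argument.

\end{document}
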